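\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toP}{\overset{P}{\to}}

\title{A short proof of consistency of the likelihood moment estimators
for heavy-tailed linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2007 Zhang proposed the likelihood moment estimators for the two parameters
of the Generalized Pareto distribution. Martig and H\"usler (2015) showed that
they are consistent when computed from the largest absolute values of a linear
process with regularly varying innovations. We give a short proof of this theorem
under the same assumptions. The serial dependence is handled by a one-sided
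estimate, a single distance controls both estimating equations, and a convexity
argument identifies their solution.

\medskip\noindent
\textbf{Keywords} Likelihood moment estimators $\cdot$ Linear processes $\cdot$
Regular variation $\cdot$ Convex order $\cdot$ Consistency

\smallskip\noindent
\textbf{Mathematics Subject Classification} 62G32 $\cdot$ 60G70 $\cdot$ 60E15
\end{abstract}

\section{Introduction}

Suppose that the tail $\bar F(t)=\Prob(|X|>t)$ of a random variable is regularly
varying, that is, for some $\gamma>0$ and all $z>0$,
\begin{equation}\label{rv}
\bar F(tz)/\bar F(t)\to z^{-1/\gamma}\qquad\text{as }t\to\infty .
\end{equation}
By a theorem of Pickands (1975, \cite{Pickands}), the excess of $|X|$ over a high
level is then close in law to a Generalized Pareto distribution (GPD), whose
distribution function is $1-(1+\gamma y/\sigma)^{-1/\gamma}$, $y\ge0$. The shape
$\gamma$ and the scale $\sigma$ can be fitted by the likelihood moment estimators
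(LMEs) of Zhang (2007, \cite{Zhang}).

These estimators were designed for independent data. For dependent data the basic
model is the linear process, which includes every causal ARMA series. Resnick \&
St\u{a}ric\u{a} (1995, \cite{RS95}; 1998, \cite{RS98}) obtained consistency of
Hill's estimator in this model by approximating the process with $m$-dependent
ones. Building on their work, Martig \& H\"usler (2015, \cite{MH}) established
consistency of the LMEs. Theirs is the only proof of this result known to us; their
later paper on asymptotic normality (2016, \cite{MH2}) requires stronger assumptions.

The proof given here also starts from a truncation of the process, but it replaces
the three long parts of \cite{MH}.
\begin{itemize}
\item The number of exceedances is bounded from below only. Since its mean is
known, this already gives convergence in $L^1$. There is no conditioning on the
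signs of the innovations, no tail estimate for the truncation error, and no appeal
to a limit theorem for tail empirical measures.
\item Convergence in $L^1$ can be integrated. This yields one random number
$D_n\toP0$ that bounds the error in both estimating equations, so no further
truncations or continuous mapping arguments for random functions are needed.
\item Strict monotonicity of the limiting equation is obtained in \cite{MH} from
Zhang's formula for the sample derivative and the limits of several intermediate
order statistics. We get it from convexity, by an argument that covers the sample
equation at the same time.
\end{itemize}

Section 2 describes the model, the estimators and the two classical facts about the
marginal tail that we use. Section 3 contains the proof, and Section 4 records two
by-products.

\section{The Generalized Pareto fit for a heavy-tailed linear process}

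Fix $\gamma>0$ and write $\alpha=1/\gamma$. The observations $X_1,\dots,X_n$ come from
\begin{equation}
X_i=\sum_{j=0}^\infty c_jZ_{i-j},\tag{A.1}
\end{equation}
where the $Z_i$, $i\in\mathbb Z$, are iid and, as $z\to\infty$,
\begin{equation}
\Prob(Z_0>z)=(\pi_1+o(1))z^{-\alpha}L(z),\qquad
\Prob(Z_0\le -z)=(\pi_2+o(1))z^{-\alpha}L(z).\tag{A.2}
\end{equation}
Here $L$ is slowly varying, $\pi_1,\pi_2\ge0$ and $\pi_1+\pi_2=1$. The real
coefficients $c_j$ do not all vanish, and
\begin{equation}
\sum_{j=0}^\infty|c_j|^\delta<\infty\qquad\text{for some }0<\delta<\min(\alpha,1).
\tag{A.3}
\end{equation}
As in \cite{MH}, we refer to (A.1)--(A.3) as the \textbf{Basic Assumptions}.

We quote two results, both of which are also used in \cite{MH} and concern only the
one-dimensional tail $\bar F(t)=\Prob(|X_0|>t)$. First, the series (A.1) converges
almost surely and
\begin{equation}\label{cline}
\lim_{t\to\infty}\frac{\bar F(t)}{\Prob(|Z_0|>t)}=\sum_{j=0}^\infty|c_j|^\alpha
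\end{equation}
(Cline \cite{Cline}; see \cite{DM}, Lemma 5.2). In particular \eqref{rv} holds.
Second, by Potter's bound (\cite{BGT}, Theorem 1.5.6), for every
$\beta\in(0,\alpha)$ there is a constant $C$ such that for all large $t$
\begin{equation}\label{potter}
\bar F(tz)/\bar F(t)\le Cz^{-\beta}\qquad\text{for all }z\ge1/2 .
\end{equation}

Let $b(t)=\inf\{y:\bar F(y)\le1/t\}$. The scale to be estimated is $\sigma(n/k)$,
where $\sigma(t)=\sigma^*(b(t))$ and $\sigma^*$ is any positive function for which
Pickands' approximation holds:
\begin{equation}\label{pickands}
\lim_{t\to\infty}\ \sup_{y>0}\left|\frac{\bar F(t+y)}{\bar F(t)}
-\Bigl(1+\frac{\gamma y}{\sigma^*(t)}\Bigr)^{-\alpha}\right|=0 .
\end{equation}

Order the absolute observations as $|X|_{n,1}\le\dots\le|X|_{n,n}$. The threshold
is $T=|X|_{n,n-k}$ and the excesses are $Y_i=|X|_{n,n-i}-T$ for $0\le i<k$; ties
are allowed. Given $r<0$, the LMEs $(\hat\gamma,\hat\sigma)$ are defined by
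\begin{equation}\label{lme}
\frac1k\sum_{i=0}^{k-1}\log\Bigl(1+\frac{\hat\gamma}{\hat\sigma}Y_i\Bigr)=\hat\gamma,
\qquad
\frac1k\sum_{i=0}^{k-1}\Bigl(1+\frac{\hat\gamma}{\hat\sigma}Y_i\Bigr)^{r/\hat\gamma}
=\frac1{1-r},
\end{equation}
subject to $\hat\sigma>0$ and $1+\hat\gamma Y_0/\hat\sigma>0$. At $\hat\gamma=0$
the equations are read by continuity, after dividing the first one by $\hat\gamma$.

\section{Consistency}

Throughout this section the Basic Assumptions are in force, $r<0$, and limits are
taken as $n,k,n/k\to\infty$. Write $b=b(n/k)$, so that $b\to\infty$. We have
\begin{equation}\label{prelim}
\frac nk\,\bar F(zb)\to z^{-\alpha}\quad(z>0),\qquad\qquad
\frac{\sigma(n/k)}{b}\to\gamma .
\end{equation}
The first limit follows from \eqref{rv}, because $\bar F(b)\le k/n<\bar F(\lambda b)$
for all $\lambda\in(0,1)$. For the second, put $y=t$ in \eqref{pickands} to get
$1+\gamma t/\sigma^*(t)\to2$.

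The dependence between the observations matters only in the first lemma, which
concerns
\[
N_n(z)=\frac1k\sum_{i=1}^n\mathbf 1\{|X_i|>zb\}.
\]
The truncation is that of Resnick \& St\u{a}ric\u{a} \cite{RS95,RS98}. The reduction
to a one-sided bound is the device behind Scheff\'e's lemma \cite{Scheffe}.

\begin{lemma}\label{count}
For every $z>0$ we have $\E|N_n(z)-z^{-\alpha}|\to0$.
\end{lemma}

\begin{proof}
Since $|d|=2d^+-d$ and $\E N_n(z)\to z^{-\alpha}$ by \eqref{prelim}, it is enough to
show that $\E(z^{-\alpha}-N_n(z))^+\to0$. Fix $w>z$, and fix $m$ so large that
$c_0,\dots,c_m$ do not all vanish. Put
\[
U_i=\sum_{j=0}^m c_jZ_{i-j},\qquad A_n=\frac1k\sum_{i=1}^n\mathbf 1\{|U_i|>wb\}.
\]
By \eqref{prelim} and by \eqref{cline}, applied to both $U_0$ and $X_0$,
\[
\E A_n\to a:=w^{-\alpha}\,\frac{\sum_{j\le m}|c_j|^\alpha}{\sum_{j\ge0}|c_j|^\alpha}
<z^{-\alpha}.
\]
The variables $U_i$ and $U_l$ are independent if $|i-l|>m$, so
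$\Var A_n\le(2m+1)\E A_n/k\to0$. Hence $\E|A_n-a|\to0$.

If $|U_i|>wb$ but $|X_i|\le zb$, then $|X_i-U_i|>(w-z)b$. As $X_i-U_i$ is
independent of $U_i$ and $b\to\infty$,
\[
\E(A_n-N_n(z))^+\le \E A_n\cdot\Prob\bigl(|X_0-U_0|>(w-z)b\bigr)\to0 .
\]
Therefore $\limsup\E(z^{-\alpha}-N_n(z))^+\le z^{-\alpha}-a$, and the right-hand side
tends to $0$ as $m\to\infty$ and $w\downarrow z$.
\end{proof}

We now pass to the random threshold. Let $\nu_n$ be the empirical distribution of
$Y_0/T,\dots,Y_{k-1}/T$, let $\nu$ be the GPD with $\nu(y,\infty)=(1+y)^{-\alpha}$
for $y\ge0$, and set
\[
D_n=\int_0^\infty\bigl|\nu_n(y,\infty)-\nu(y,\infty)\bigr|\,\frac{dy}{1+y}.
\]
This is the Wasserstein distance on the logarithmic scale, which Bobbia, Dombry \&
Varron \cite{BDV} used to study Hill's estimator for independent data.

\begin{lemma}\label{dist}
We have $T/b\toP1$ and $D_n\toP0$.
\end{lemma}

\begin{proof}
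Let $u=T/b$. The event $\{u>z\}$ equals $\{N_n(z)>1\}$. By Lemma~\ref{count} its
probability tends to $1$ for $0<z<1$ and to $0$ for $z>1$, so $u\toP1$.

Only the $k$ largest observations can exceed $T$, so $\nu_n(y,\infty)=N_n(u(1+y))$
for $y\ge0$. On $\{u\ge1/2\}$, adding and subtracting $(uz)^{-\alpha}$ gives
\[
D_n=\int_1^\infty|N_n(uz)-z^{-\alpha}|\,\frac{dz}z
\le\int_{1/2}^\infty|N_n(z)-z^{-\alpha}|\,\frac{dz}z+\gamma\,|u^{-\alpha}-1| .
\]
The last term tends to $0$ in probability. The mean of the last integral tends to
$0$ by Lemma~\ref{count} and dominated convergence, because \eqref{potter} gives
$\E|N_n(z)-z^{-\alpha}|\le Cz^{-\beta}+z^{-\alpha}$ for $z\ge1/2$ and large $n/k$.
\end{proof}

By this lemma we may disregard the event $T=0$, and also the event $Y_0=0$, on which
$D_n=\gamma$. To express \eqref{lme} through $\nu_n$, let $\ell_x(y)=x^{-1}\log(1+xy)$,
with $\ell_0(y)=y$, and define
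\[
s_n(x)=\int\ell_x\,d\nu_n,\qquad
\Psi_n(x)=\int\exp\Bigl(\frac{r\,\ell_x}{s_n(x)}\Bigr)d\nu_n,
\qquad x\in I_n:=(-T/Y_0,\infty).
\]
Both functions are continuous. In the variable $\hat x=\hat\gamma T/\hat\sigma\in I_n$,
the system \eqref{lme} is equivalent to
\begin{equation}\label{reduced}
\Psi_n(\hat x)=\frac1{1-r},\qquad \hat\gamma=\hat x\,s_n(\hat x),\qquad
\hat\sigma=T\,s_n(\hat x).
\end{equation}
For $x>0$ define $s(x)$ and $\Psi(x)$ in the same way with $\nu$ in place of $\nu_n$.
The function $s$ is finite, positive and, by dominated convergence, continuous.
Under $\nu$ the variable $\ell_1$ is exponential with mean $\gamma$, so
\begin{equation}\label{atone}
s(1)=\gamma,\qquad\Psi(1)=\frac1{1-r}.
\end{equation}

\begin{lemma}\label{lip}
For all $x\ge1/2$,
\[
|s_n(x)-s(x)|\le2D_n,\qquad|\Psi_n(x)-\Psi(x)|\le4|r|D_n/s(x).
\]
\end{lemma}

\begin{proof}
If $g$ is continuously differentiable with $|g'(y)|\le K/(1+y)$, then by Fubini's theorem
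\begin{equation}\label{test}
\Bigl|\int g\,d\nu_n-\int g\,d\nu\Bigr|
=\Bigl|\int_0^\infty g'(y)\bigl(\nu_n(y,\infty)-\nu(y,\infty)\bigr)dy\Bigr|\le KD_n .
\end{equation}
Since $0<\ell_x'(y)=1/(1+xy)\le2/(1+y)$, the first bound follows. For
$g=\exp(r\ell_x/s(x))$ we may take $K=2|r|/s(x)$, and $\int g\,d\nu=\Psi(x)$.
Finally, $t\mapsto e^{rt}$ is $|r|$-Lipschitz on $[0,\infty)$, so
\[
\Bigl|\Psi_n(x)-\int g\,d\nu_n\Bigr|
\le|r|\,\Bigl|\frac1{s_n(x)}-\frac1{s(x)}\Bigr|\,s_n(x)\le\frac{2|r|D_n}{s(x)}.\qedhere
\]
\end{proof}

The theorem now follows by the usual sign-change argument for a monotone estimating
equation (cf.\ \cite{vdV}, Lemma 5.10). The monotonicity is a deterministic fact,
proved in Lemma~\ref{mono} below.

\begin{theorem}[Martig \& H\"usler \cite{MH}, Theorem 1]\label{main}
Under the Basic Assumptions, let $r<0$ and $n,k,n/k\to\infty$. With probability
tending to one, the system \eqref{lme} has exactly one solution, and
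\[
\bigl(\hat\gamma,\ \hat\sigma/\sigma(n/k)\bigr)\toP(\gamma,1).
\]
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1/2)$. By \eqref{atone} and Lemma~\ref{mono},
$\Psi(1-\varepsilon)>1/(1-r)>\Psi(1+\varepsilon)$. By Lemmas~\ref{dist} and
\ref{lip}, with probability tending to one also
\[
\Psi_n(1-\varepsilon)>\frac1{1-r}>\Psi_n(1+\varepsilon).
\]
On this event the continuous function $\Psi_n$ is not constant, so it is strictly
decreasing on all of $I_n$ by Lemma~\ref{mono}. Thus \eqref{reduced} has exactly one
solution, and $|\hat x-1|<\varepsilon$. This proves $\hat x\toP1$. On the same event
$|s_n(\hat x)-s(\hat x)|\le2D_n$, whence $s_n(\hat x)\toP s(1)=\gamma$. By
\eqref{reduced}, \eqref{prelim} and Lemma~\ref{dist},
\[
\hat\gamma=\hat x\,s_n(\hat x)\toP\gamma,\qquad
\frac{\hat\sigma}{\sigma(n/k)}=s_n(\hat x)\cdot\frac Tb\cdot\frac b{\sigma(n/k)}\toP1 .
\qedhere
\]
\end{proof}

The monotonicity of $\Psi_n$ is due to Zhang (\cite{Zhang}, Theorem 2.1), who
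computed its derivative. We use instead the principle that an increasing concave
map fixing $0$ makes a nonnegative variable less dispersed relative to its mean
(Fellman \cite{Fellman}, Jakobsson \cite{Jakobsson}). The strict form that we need
comes from the single-crossing argument of Karlin \& Novikoff \cite{KN} and Ohlin
\cite{Ohlin}.

\begin{lemma}\label{mono}
The function $\Psi$ is strictly decreasing on $(0,\infty)$. The function $\Psi_n$ is
either strictly decreasing or constant on $I_n$.
\end{lemma}

\begin{proof}
Let $W$ have law $\nu$ or, for a fixed sample, law $\nu_n$. Let $J$ be $[0,\infty)$
or $[0,Y_0/T]$ accordingly. If $W$ takes only one positive value, then
$\ell_x(W)/\E\ell_x(W)$ does not depend on $x$, which is the constant case.

Otherwise take $x_1<x_2$ in the domain and put $v_j=\ell_{x_j}/\E\ell_{x_j}(W)$. Both
functions vanish at $0$ and have positive derivatives on $J$. The ratio
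$v_2'(y)/v_1'(y)$ is a positive multiple of $(1+x_1y)/(1+x_2y)$, which is strictly
decreasing in $y$. Hence $v_2=h\circ v_1$, where $h$ is strictly increasing and
strictly concave on $v_1(J)$ and $h(0)=0$. With $V=v_1(W)$ we have $\E h(V)=\E V=1$,
and we must show that $\E e^{rh(V)}<\E e^{rV}$.

The ratio $h(t)/t$ is continuous and strictly decreasing for $t>0$. Because the two
means agree, it cannot stay on one side of $1$, so it equals $1$ at some $t_0>0$. For
$t\notin\{0,t_0\}$, the point $h(t)$ therefore lies strictly between $t$ and $t_0$.
The function
\[
\phi(t)=e^{rt}-re^{rt_0}\,t
\]
is strictly convex with its minimum at $t_0$. Thus $\phi(h(t))\le\phi(t)$, with
equality only for $t\in\{0,t_0\}$. As $V$ is not concentrated on these two points,
$\E\phi(h(V))<\E\phi(V)$. The linear terms cancel, and the claim follows.
\end{proof}

\section{Concluding remarks and outlook}

Condition (A.3) entered only through the convergence of the series (A.1) and the
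marginal relation \eqref{cline}. Indeed, Lemma~\ref{count} asks nothing of the
remainder $X_0-U_0$ except that it be finite and independent of $U_0$.
Theorem~\ref{main} therefore holds for every almost surely convergent linear process
with innovations as in (A.2) that satisfies \eqref{cline} with
$0<\sum_j|c_j|^\alpha<\infty$.

The argument also reaches the range $0<r<1$, which is not treated in \cite{MH}.
Choose $r\alpha<p<\beta<\alpha$ and replace the weight $1/(1+y)$ in $D_n$ by
$(1+y)^{p-1}$. The bound in the proof of Lemma~\ref{dist} becomes
\[
D_n\le2^p\int_{1/2}^\infty|N_n(z)-z^{-\alpha}|\,z^{p-1}dz+\frac{|u^{-\alpha}-1|}{\alpha-p},
\]
so that still $D_n\toP0$, and \eqref{test} now holds whenever
$|g'(y)|\le K(1+y)^{p-1}$. The first bound of Lemma~\ref{lip} is unchanged. For fixed
$x$ near $1$ it gives $q_n:=r/(xs_n(x))\toP r/(xs(x))<p$. On $\{q_n<p\}$ we may apply
\eqref{test} to $g(y)=(1+xy)^{q_n}$, with $K$ depending only on $x$ and $p$. Since
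$\int(1+xy)^q\,\nu(dy)$ is finite and continuous in $q<\alpha$, we obtain
$\Psi_n(x)\toP\Psi(x)<\infty$. The proof of Lemma~\ref{mono} applies to every $r\ne0$
wherever the expectations are finite, so the proof of Theorem~\ref{main} goes through
for all small $\varepsilon$.

The one-sided bound in Lemma~\ref{count} gives no rate of convergence. For asymptotic
normality, under mixing and second-order conditions, we refer to \cite{MH2}.

\end{document}
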